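# ON A CRITERION FOR ALMOST SURE CONVERGENCE OF RANDOM SEARCH TO A SMOOTH GLOBAL EXTREMUM

Claude

*Autonomous unpublished manuscript*

Ermakov and Zhiglyavskii [1] studied a search in which each generation of trial points is drawn from the preceding one, with probabilities proportional to the measured values of the function, and is then displaced at random (see also [2]). Their main theorem gives convergence of the distributions of the points to the maximizer, provided that the probability of each neighborhood of the maximizer stays bounded away from zero. This hypothesis concerns the unknown distributions themselves. It leaves open how to choose the sizes $N_s$ of the generations and the scales $\beta_s$ of the displacements.

Here the hypothesis is replaced by conditions on two explicit series. They are necessary and sufficient for the finite generations to converge with probability 1 for all functions that are smooth near a unique interior maximizer. We treat additive displacements in a convex body, including Gaussian and Cauchy ones, and monotone sequences $\beta_s\to0$, $N_s\to\infty$ with $N_{s+1}/N_s$ bounded. The measurements are bounded and bounded away from zero. Their errors are identically distributed or, under one further condition, have laws depending on the point. For Gaussian displacements, when $\beta_s\log(sN_s)$ has a finite or infinite limit, the criterion reads
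$$N_s/\log s\to\infty,\qquad \beta_s\log(sN_s)\to\infty .$$
A second theorem treats functions that are only continuous near the maximizer, for light-tailed displacements and $N_s$ growing at least as a power of $s$.

The closest later results concern infinite generations. In [3], [4] concentration is proved, in more general statistical models, for polynomially decreasing $\beta_s$ with occasional Student displacements. The finite-sample bounds of [4] contain constants whose growth in time is not controlled. A kinetic limit is treated in [5]. Finite generations on a finite space, under increasing selection pressure, are treated in [6]. The model for a criterion in terms of series is Hajek's theorem on annealing [7]. Logarithmic population growth occurs as a threshold for evolutionary games in [8], and the scale $\beta\asymp1/\log N$ occurs in [9]. That sufficiently heavy tails prevent permanent trapping was noted in [3].

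Let $X\subset R^n$ be a compact convex set with nonempty interior and diameter $D$, and let $B(z,r)$ denote a closed ball. Let $f$ be a Borel function on $X$ with $\sup\{f(x):|x-x^*|\ge r\}<f(x^*)=f^*$ for every $r>0$. A measurement at $x$ returns $\eta=f(x)+\xi$. Let $Z,Z_1,Z_2,\dots$ be independent random vectors with density $\varphi$. Put $\zeta_s=\beta_sZ$ and
$$Q_s(y,A)=\mathbf P\{y+\zeta_s\in A\mid y+\zeta_s\in X\}.\tag{1}$$
This is the transition probability (8) of [1].

**Algorithm 1.**

1. *Draw $x_1^{(0)},\dots,x_{N_0}^{(0)}$ independently from a distribution $P_0$, and put $s=0$.*
2. *Make one measurement $\eta_i$ at each $x_i^{(s)}$, and put $p_i=\eta_i/\sum_j\eta_j$.*
3. *Draw $N_{s+1}$ points independently from $\nu_s=\sum_ip_iQ_s(x_i^{(s)},\cdot)$, by choosing for each a parent and then a displacement.*
4. *Increase $s$ by one and return to step 2.*

The following conditions are in force throughout.

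a) Given the past, the errors in step 2 are independent and centered, and their laws depend measurably on the points. There are constants $c_1,c_2$, depending on the problem, with $0<c_1\le\eta\le c_2$.

b) $P_0$ gives positive mass to every ball contained in $X$.

c) The numbers $\beta_s>0$ are nonincreasing and tend to $0$, $N_s\to\infty$, and $N_s\le N_{s+1}\le KN_s$ for some $K$.

d) The density $\varphi$ is symmetric and is bounded away from zero on some ball $B(0,r_0)$. Moreover, one of the following holds:

d1) $\mathbf Ee^{a|Z|}<\infty$ for all $a$;

d2) $\varphi$ is rotation invariant, and for every $\lambda>1$ there is a $c>0$ such that $\mathbf P\{|Z|\ge\lambda t\}\le(1-c)\mathbf P\{|Z|\ge t\}$ for all large $t$.

Condition d1) covers Gaussian laws and laws with bounded support. Condition d2) covers the isotropic Laplace, Student and Cauchy laws.

Call $b<f^*$ a *regular level* if $\{f\ge b\}$ is a compact subset of an open set contained in $X$ on which $f$ is of class $C^2$, and $\nabla f\ne0$ wherever $f=b$. Call $f$ *regular* if it has regular levels arbitrarily close to $f^*$. If $x^*$ is interior, this holds when $f$ is $C^2$ near $x^*$ and $x^*$ is an isolated critical point. By Sard's theorem it also holds when $f$ is $C^{\max(n,2)}$ near an interior $x^*$. No continuity is required elsewhere.

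Let $\pi_s$ be the empirical distribution of generation $s$, and $\varepsilon_{x^*}$ the unit mass at $x^*$. We say that the algorithm *converges* if $\pi_s\to\varepsilon_{x^*}$ weakly with probability 1. This implies the convergence of the unconditional distributions $\mathbf E\pi_s$ studied in [1]. Put
$$v_s=\mathbf E\min(|\zeta_s|^2,1),\qquad U_\varepsilon(x)=\sum_{k\ge1}\varepsilon^k\,\mathbf P\{|Z_1|+\dots+|Z_k|\ge x\}.$$
The two conditions of the criterion are
$$\sum_s v_se^{-cN_s}<\infty\quad\text{for all }c>0,\tag{2}$$
$$\sum_sN_sU_\varepsilon(L/\beta_s)=\infty\quad\text{for all }0<\varepsilon<1,\ 0<L<D.\tag{3}$$
Condition (3) lets a line of descent cross any valley of $f$. Condition (2) prevents sampling fluctuations from carrying a generation down from a peak.

Write $\varkappa=c_1/c_2$, so that $\varkappa\le N_sp_i\le\varkappa^{-1}$. Let $\mathcal F_s$ be the history up to the drawing of generation $s$, before it is measured. We write $\mu(g)=\int g\,d\mu$. The letters $c,C$ denote positive constants independent of $s$, which may change from line to line. Four lemmas are needed.

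**Lemma 1.** *Let $B=B(z,r)\subset X$, let $\rho(x)$ be the distance from $x$ to $B$, and let $a_0=r_0/D$. There is a $q\in(0,1)$ such that for all large $s$, all $y\in X$ and all $l\ge0$,*
$$\mathbf P\{y+\zeta_s\in(1-a_0\beta_s)y+a_0\beta_sB(z,r/2)\}\ge q,\tag{4}$$
$$Q_s(y,\{\rho\le l\})\ge q\,\mathbf P\{\rho(y)\le l+\beta_sR\},\tag{5}$$
*where $R=a_0r/2$ in case* d1) *and $R=(1-r/(2D))|Z|$ in case* d2). *In particular, on subsets of $X$ the measure $Q_s(y,\cdot)$ lies between the law of $y+\zeta_s$ and $C$ times that law.*

PROOF. The set in (4) lies in $X\cap B(y,r_0\beta_s)$ and has volume proportional to $\beta_s^n$. This gives (4) and the last assertion. On that set $\rho(x)\le(\rho(y)-a_0r\beta_s/2)_+$. Hence (5) holds in case d1), and also in case d2) when $l\ge\rho(y)$.

Let d2) hold and $l<\rho(y)$. Put $d=|z-y|>r$ and $\vartheta=r/(2D)$. Consider $x=y+te$, where $0\le t\le d$ and the unit vector $e$ is within $\vartheta$ of $(z-y)/d$. Since $y+de\in B$, we have $x\in X$. Also $|x-z|\le d-(1-\vartheta)t$, so $\rho(x)\le l$ as soon as
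$$t\ge t_1=\frac{\rho(y)-l}{1-\vartheta}.$$
Here $t_1\le d(1-2\vartheta)/(1-\vartheta)$. By d2), $\mathbf P\{t_1\le|\zeta_s|\le d\}\ge c\,\mathbf P\{|\zeta_s|\ge t_1\}$ for large $s$. The direction of $\zeta_s$ is uniform and independent of its length, and (5) follows. □

**Lemma 2.** *If $h\in C^2(R^n)$ is constant outside a compact subset of the interior of $X$, then for large $s$ and all $y\in X$*
$$|Q_sh(y)-h(y)|\le Cv_s,\qquad\int(h(x)-h(y))^2Q_s(y,dx)\le Cv_s.\tag{6}$$
*If $b$ is a regular level, then $h=(f-b)_+^3$, extended by zero, is such a function. For it, and for each sufficiently small $H>0$, we have for large $s$*
$$Q_sh\ge h\ \text{ on }\{h\le H\},\qquad Q_sh\ge h+cv_s\ \text{ on }\{H/6\le h\le H\}.\tag{7}$$

PROOF. Symmetry and Taylor's formula give $|\mathbf Eh(y+\zeta_s)-h(y)|\le Cv_s$. The event $y+\zeta_s\notin X$ contributes to this difference only if $y$ lies in the compact set, and then its probability is at most $Cv_s$. Now (6) follows from Lemma 1 and the bound $|h(x)-h(y)|\le C\min(|x-y|,1)$.

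There is a $c_0>0$ such that for each $r>0$, all large $s$ and all unit vectors $e$,
$$\mathbf E[(e\cdot\zeta_s)^2;\,|\zeta_s|\le r]\ge c_0\,\mathbf E[|\zeta_s|^2;\,|\zeta_s|\le r]\ge c(r)v_s.\tag{8}$$
In case d1) this holds because $Z$ has a finite nondegenerate covariance matrix. In case d2) take $c_0=1/n$ and use $\mathbf P\{|\zeta_s|>r\}\le C\,\mathbf P\{r/2\le|\zeta_s|\le r\}$.

Using a smooth cutoff, choose $g\in C^2(R^n)$ that equals $f-b$ near $\{f\ge b\}$, is negative off $\{f\ge b\}$, and is constant outside a compact set. Then $h=g_+^3$, and $|\nabla g|$ is bounded away from zero on $\{0\le g\le t_0\}$ for some $t_0>0$. Let $t=g(y)\in(0,t_0]$ and $d=g(y+\zeta_s)-g(y)$. As above, $|\mathbf Ed|\le Cv_s$. Further,
$$d_+^2\ge\tfrac12(\nabla g(y)\cdot\zeta_s)_+^2-C|\zeta_s|^4 .$$
Integrating over $|\zeta_s|\le r$ with a small fixed $r$, and using symmetry and (8), we get $\mathbf Ed_+^2\ge cv_s$. Since $(t+d)_+^3\ge t^3+3t^2d+3td_+^2$,
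$$Q_sh(y)-h(y)\ge\mathbf Eh(y+\zeta_s)-h(y)\ge3t(c-Ct)v_s .$$
The case $h(y)=0$ is trivial, so (7) follows. □

The second half of the next proof is a multiplicative growth argument of the kind used in [10].

**Lemma 3.** *If* (3) *holds and $f$ is regular, then $\limsup_s\pi_s(f)=f^*$ with probability* 1.

PROOF. We first show that every ball $B=B(z,r)\subset X$ is visited infinitely often. If $0\le u\le1$, then $e^{-u}\le1-u/2$, and therefore
$$\mathbf E[e^{-N_{s+1}\pi_{s+1}(u)}\mid\mathcal F_s]\le\exp\{-\tfrac12\varkappa N_s\pi_s(Q_su)\}.\tag{9}$$
Let $R_1,R_2,\dots$ be independent copies of $R$. Fix $t$ and put $u_j(x)=\mathbf P\{\rho(x)\le\beta_t(R_1+\dots+R_j)\}$, so that $u_0=1_B$. By (5) and c), $Q_su_j\ge qu_{j+1}$ for $s_0\le s\le t$, where $s_0$ is large. Put $q_1=\varkappa q/2$ and
$$w_{t,k}=\mathbf P\{\beta_t(R_1+\dots+R_k)\ge D-r\}\le\inf_Xu_k .$$
Applying (9) successively to $q_1^ju_j$, $j=0,\dots,k-1$, we obtain
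$$\mathbf P\{\pi_t(B)=0\mid\mathcal F_{t-k}\}\le\exp\{-N_t(q_1/K)^kw_{t,k}\},\qquad t\ge s_0+k.$$

Suppose that with probability $p>0$ the ball is not visited from step $s_0$ on. Multiplying the last estimate over the $t$ in each residue class modulo $k$ gives
$$\sum_{t\ge s_0+k}N_t(q_1/K)^kw_{t,k}\le k\log(1/p).$$
Hence $\sum_tN_t\sum_k\varepsilon^kw_{t,k}<\infty$ for $\varepsilon=q_1/(2K)$; the terms with $t<s_0+k$ are summable because $N_t\le N_0K^t$. In case d2) this contradicts (3) with $L=(D-r)/(1-r/(2D))<D$. In case d1) it gives $\sum_tN_te^{-c/\beta_t}<\infty$ for some $c$. This also contradicts (3), since by Markov's inequality
$$U_\varepsilon(x)\le e^{-ax}\quad\text{whenever }a>0,\ \varepsilon\,\mathbf Ee^{a|Z|}\le\tfrac12.\tag{10}$$

Now fix $0<a<f^*$ and a regular level $b>a$. Put $h=(f-b)_+^3$ and $S_s=N_s\pi_s(h)$. Choose $\delta>0$ with $(1-\delta)^3b\ge(1+\delta)(a+\delta)$. By (6) and (7), $Q_sh\ge(1-\delta)h$ for large $s$.

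Suppose that $\pi_s(f)\le a$ and $S_s>0$. By Chebyshev's inequality, outside an event of conditional probability $C/S_s$,
$$\sum_i\eta_i\le(a+\delta)N_s,\qquad\sum_i\eta_ih(x_i^{(s)})\ge(1-\delta)bS_s .$$
These inequalities imply $(1-\delta)\nu_s(h)\ge(1+\delta)\pi_s(h)$. Applying Chebyshev's inequality to the new generation, we find
$$\mathbf P\{\pi_{s+1}(h)\ge(1+\delta)\pi_s(h)\mid\mathcal F_s\}\ge1-C/S_s .$$
While this growth continues, $S_s$ grows geometrically, so the probabilities of failure have a geometric bound. The growth cannot continue forever, because $h$ is bounded. Consequently there is an $S_*$ such that, if $s$ is large and $S_s\ge S_*$, then with conditional probability at least $1/2$ we have $\pi_t(f)>a$ for some $t\ge s$.

Let $B$ be a small ball about $x^*$. If $s$ is large and $\pi_s(B)>0$, the number of points of generation $s+1$ at which $h\ge h(x^*)/2$ dominates a binomial variable with parameters $N_s$ and $\varkappa/(2N_s)$. By Poisson's theorem, $S_{s+1}\ge S_*$ with conditional probability bounded away from zero. Thus for each $m$ the probability $\mathbf P\{\pi_t(f)>a\text{ for some }t\ge m\mid\mathcal F_s\}$ exceeds a positive constant for infinitely many $s$. By Lévy's zero–one law the event in braces has probability 1. □

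The next lemma uses an exponential function of the whole generation, as in the theory of fixation probabilities [11]. The term of order $1/N$ in its proof reflects the selection against variance described in [12]. We use the bounded differences inequality [13] in the following form. If a function $G$ of independent variables changes by at most $d_i$ when the $i$th variable is changed, then $\log\mathbf Ee^{t(G-\mathbf EG)}\le t^2\sum_id_i^2/8$ for all real $t$.

Let $h=\psi(f)\ge0$ satisfy (6), where $\psi$ is nondecreasing and Lipschitz on $[c_1,c_2]$. Let $\sigma_s^2$ be the variance of $h$ under $\pi_s$, and put
$$m_s=\pi_s\big(\varkappa(Q_sh-h)_+-\varkappa^{-1}(h-Q_sh)_+\big).$$
Given $\theta<\theta'$ and $\gamma>0$, call step $s$ *bad* if
$$\theta\le\pi_s(h)\le\theta',\qquad\sigma_s^2<\gamma,\qquad m_s<\gamma v_s .$$

**Lemma 4.** *Let* (2) *hold. Suppose that the law of the error does not depend on the point, or that $N_s^2v_s\to\infty$. Then there are numbers $\alpha_s\downarrow0$ such that on the event $\pi_s(h)\ge\theta'$*
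$$\mathbf P\{\text{for some }t>s,\ \pi_t(h)<\theta\text{ and no step in }[s,t)\text{ is bad}\mid\mathcal F_s\}\le\alpha_s .$$
*If $h$ and $H$ are as in* (7), *$\theta=H/3$, $\theta'=2H/3$ and $\gamma$ is small, then no step beyond a nonrandom index is bad.*

PROOF. Condition on $\mathcal F_s$. Write $N=N_s$, $M=N_{s+1}$, $\sigma=\sigma_s$ and $a_i=h(x_i^{(s)})-\pi_s(h)$. Then $\nu_s(h)\ge\pi_s(h)+\sum_ip_ia_i+m_s$. By (6), the variance of $h$ under $\nu_s$ is at most $C(\sigma^2+v_s)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, for small $\lambda>0$ we have
$$\log\nu_s(e^{-\lambda h})\le-\lambda\Big[\pi_s(h)+\sum_ip_ia_i+m_s\Big]+C\lambda^2(\sigma^2+v_s).\tag{11}$$

Put $\bar\eta=N^{-1}\sum_i\eta_i$, $\chi=N^{-1}\sum_i\xi_ia_i$ and $G=\chi/\bar\eta$. The assumptions on $\psi$ give $(f(x)-f(y))(h(x)-h(y))\ge c(h(x)-h(y))^2$. Therefore
$$\sum_ip_ia_i=\operatorname{Cov}_{\pi_s}(f,h)/\bar\eta+G\ge c\sigma^2+G.$$
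Since $|\chi|\le C\sigma$, a change of $\xi_i$ changes $G$ by at most $C(|a_i|+\sigma)/N$. As $M\le KN$, it follows that
$$\log\mathbf Ee^{-\lambda MG}\le-\lambda M\,\mathbf EG+C\lambda^2M\sigma^2 .$$

If the errors are identically distributed, $\mathbf E(\xi_i/\bar\eta)$ does not depend on $i$. Then $\mathbf EG=0$, because $\sum_ia_i=0$. In general the Cauchy–Schwarz inequality gives
$$|\mathbf EG|=|\mathbf E\chi(1/\bar\eta-1/\pi_s(f))|\le C\sigma/N.$$
If $N_s^2v_s\to\infty$, this is at most $\lambda(\sigma^2+v_s)$ for fixed $\lambda$ and large $s$. In either case (11) yields, for large $s$,
$$\mathbf E[e^{-\lambda M(\pi_{s+1}(h)-\pi_s(h))}\mid\mathcal F_s]\le e^{-\lambda M\Delta_s},\qquad\Delta_s=c\sigma^2+m_s-C\lambda(\sigma^2+v_s),\tag{12}$$
with $c,C$ independent of $\lambda$. Fix $\lambda$ so that $C\lambda\le\min(c/2,\gamma)$. By (6), $m_s=O(v_s)$. Hence for large $s$ we always have $\Delta_s\ge-Cv_s$, and we have $\Delta_s\ge0$ if $\sigma^2\ge\gamma$ or $m_s\ge\gamma v_s$.

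Put $V_s=\exp\{-\lambda N_s(\pi_s(h)-\theta)\}$ and $c'=\lambda(\theta'-\theta)/2$. If $\theta\le\pi_s(h)\le\theta'$ and the step is not bad, then (12) and $M\ge N$ give $\mathbf E[V_{s+1}\mid\mathcal F_s]\le V_s$. If $\pi_s(h)>\theta'$, then
$$\mathbf E[V_{s+1}\mid\mathcal F_s]\le V_s+e^{-2c'M}(e^{CMv_s}-1)\le V_s+Cv_se^{-c'N_s}.$$
Stop the process at the first step $t$ that is bad or has $\pi_t(h)<\theta$. In the latter case $V_t>1$. The probability in question is therefore at most
$$e^{-2c'N_s}+C\sum_{t\ge s}v_te^{-c'N_t},$$
which decreases to zero by (2).

For the last assertion, suppose that $H/3\le\pi_s(h)\le2H/3$ and $\sigma^2<\gamma$. The fraction of points with $h\notin[H/6,H]$ is at most $\omega=36\gamma/H^2$. By (6) and (7), $m_s\ge(c(1-\omega)-C\omega)v_s$, which is at least $\gamma v_s$ for small $\gamma$. □

**Theorem 1.** *Under conditions* a)–d) *the following assertions are equivalent:*

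(i) *conditions* (2) *and* (3) *hold;*

(ii) *Algorithm* 1 *converges for every regular $f$ and every error whose law does not depend on the point;*

(iii) *Algorithm* 1 *with exact measurements converges for every positive $C^\infty$ function whose maximizer is unique and interior.*

*If $N_s^2v_s\to\infty$, the restriction on the law of the error in* (ii) *can be removed. If* (2) *holds and* (3) *fails, then for some function as in* (iii) *even the distributions $\mathbf E\pi_s$ do not converge to $\varepsilon_{x^*}$.*

PROOF. *Sufficiency.* Assume (i) and either of the alternatives in Lemma 4. Fix regular levels $b_0<b$, put $h=(f-b)_+^3$, and take $H\le(f^*-b)^3$ as in (7). By Lemma 3, $\pi_s(h)\ge2H/3$ infinitely often. Apply Lemma 4 at the first such step after $m$, and let $m\to\infty$. It follows that, with probability 1, $\pi_s(h)\ge H/3$ for all large $s$. Hence $\pi_s\{f>b\}\ge\delta=H/(3c_2^3)$ for all large $s$.

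Next let $h_0=\psi(f)$, where $\psi$ is smooth and nondecreasing, vanishes below $b_0$ and equals $1$ above $b$. Take $0<\theta<\theta'<1$ and $\gamma=\delta(1-\theta')^2$. If $\pi_s\{f>b\}\ge\delta$ and $\pi_s(h_0)\le\theta'$, the variance of $h_0$ is at least $\gamma$. So only finitely many steps are bad for $h_0$. Also $\limsup\pi_s(h_0)=1$ by Lemma 3. Lemma 4 now gives
$$\mathbf P\{\liminf_s\pi_s(h_0)<\theta\}\le\alpha_m+\mathbf P\{\text{some step }s\ge m\text{ is bad}\}\to0\quad(m\to\infty).$$
Thus $\pi_s\{f>b_0\}\to1$ with probability 1. Letting $b_0\uparrow f^*$ proves convergence. This gives (ii) and its extension to arbitrary errors. Clearly (ii) implies (iii).

*Necessity of* (2). Suppose that the series diverges for $c=c_*$. Let $J_N$ be the interval $\{s:N_s=N_{s+1}=N\}$ and put $\tau_N=\sum_{s\in J_N}v_s$. The steps outside these intervals contribute at most $\sum_Ne^{-c_*N}$ to the series. Hence $\tau_N\ge e^{c_*N/2}$ for infinitely many $N$.

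Take $r<1/3$ and a ball $B(x^*,3r)$ in the interior of $X$. Choose a smooth $g$ that equals $|x-x^*|^2$ on $B(x^*,2r)$, lies in $[4r^2,1]$ outside that ball, and equals $1$ outside $B(x^*,3r)$. Put
$$\delta=\min(1,c_*/4),\qquad w=1+\delta g,\qquad f=w^{-1/3},\qquad B=B(x^*,r/2).$$
From a point of $B$, a displacement longer than $r$ cannot decrease $g$. The shorter ones increase it on average by $\mathbf E[|\zeta_s|^2;|\zeta_s|\le r]$. By (8), $Q_sw-w\ge cv_s$ on $B$, and by (6), $Q_sw-w\ge-Cv_s$ everywhere. So there is a $\theta>0$ such that, for large $s$, the inequality $\pi_s(B)\ge1-\theta$ implies
$$\nu_s(w)\ge\pi_s(fw)/\pi_s(f)+cv_s .$$

Put $u=(\log w-\pi_s(\log w))/3$. Then $|u|\le1/3$, and on this range $e^{2u}-e^{-u}\ge3u$ by convexity. Since $\pi_s(u)=0$,
$$\pi_s(fw)/\pi_s(f)=e^{\pi_s(\log w)}\,\pi_s(e^{2u})/\pi_s(e^{-u})\ge e^{\pi_s(\log w)}.$$
Let $W_s=\prod_iw(x_i^{(s)})$, so that $1\le W_s\le e^{\delta N_s}$. For large $s\in J_N$ with $\pi_s(B)\ge1-\theta$ we obtain
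$$\mathbf E[W_{s+1}\mid\mathcal F_s]=\nu_s(w)^N\ge(W_s^{1/N}+cv_s)^N\ge W_s+cv_s .$$
Summing up to the first step of $J_N$ at which $\pi_s(B)<1-\theta$ gives
$$\mathbf P\{\pi_s(B)\ge1-\theta\text{ for all }s\in J_N\}\le e^{\delta N}/(c\tau_N).$$
The right side tends to zero along a subsequence. For this $f$, therefore, the event $\pi_s\to\varepsilon_{x^*}$ has probability zero.

*Necessity of* (3). Let (2) hold, and suppose that the series in (3) converges for some $\varepsilon$ and $L$. We count lines of descent, as is done in [14]. Choose balls $B_0,B_1$ in the interior of $X$ at distance at least $L$ from each other. Let $f_0\ge0$ be smooth and vanish outside them. Inside each ball let it be radially decreasing, with nonzero gradient except at the center, and let its values at the centers be $1$ and $2$ respectively. Put
$$f=f_0+\delta\,\omega(f_0),\qquad0<\delta<1/4,$$
where $\omega$ is smooth, $0\le\omega\le1$, $\omega(0)=1$ and $\omega=0$ on $[1/4,\infty)$. Then $f$ is positive, $x^*$ is the center of $B_1$, $f\le1$ on $B_0$, and $f=\delta$ outside the balls. The level $1/2$ is regular, and $h=(f-1/2)_+^3\le4f$ does not depend on $\delta$. We may thus fix $H\le1/8$ in (7) independently of $\delta$.

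The open set $O=\{x\in B_0:h(x)>2H/3\}$ has $P_0(O)>0$, and $Q_s(y,O)>0$ for $y\in O$. Hence, for any $s_0$, generation $s_0$ lies in $O$ with positive probability. Condition on this event. By Lemma 4, for large $s_0$, with probability at least $1-\alpha_{s_0}$,
$$\pi_t(f)\ge H/12\quad\text{for all }t\ge s_0.\tag{13}$$
At a step where $\pi_t(f)\ge H/12$, the mean measure of the children of a point $y$ is at most $C_1f(y)$ times the law of $y+\zeta_t$. Here $C_1$ does not depend on $\delta$. Fix $\delta\le\varepsilon/C_1$.

If $B_1$ is visited after step $s_0$, some line of descent starts in $B_0$ at a step $u\ge s_0$ and reaches $B_1$ in $k\ge1$ steps, with its $k-1$ intermediate points outside both balls. Count only the lines during which $\pi_t(f)\ge H/12$. By successive conditioning and the monotonicity of $\beta_t$, their expected number is at most
$$\sum_{u\ge s_0}N_u\sum_{k\ge1}C_1^k\delta^{k-1}\,\mathbf P\{\beta_u(|Z_1|+\dots+|Z_k|)\ge L\}\le\delta^{-1}\sum_{u\ge s_0}N_uU_\varepsilon(L/\beta_u).$$
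For large $s_0$, both this sum and $\alpha_{s_0}$ are less than $1/3$. With positive probability, then, (13) holds and $B_1$ is never visited after step $s_0$. Hence $\limsup_s\mathbf E\pi_s(B_1)<1$. This proves the last assertion and completes the proof that (iii) implies (i). □

We now make the criterion explicit for two classes of displacements.

**Corollary 1.** *Let* a)–d) *hold with* d1). *Then $v_s\asymp\beta_s^2$, and* (3) *is equivalent to*
$$\limsup_s\beta_s\log(sN_s)=\infty.\tag{14}$$
*Suppose also that $\beta_s\log(sN_s)$ has a limit in $[0,\infty]$. Then Algorithm* 1 *converges for all regular $f$ and all errors satisfying* a) *if and only if this limit is infinite and $N_s/\log s\to\infty$.*

PROOF. The first assertion is clear. Considering equal lower bounds for the lengths $|Z_j|$ gives $U_\varepsilon(x)\ge e^{-C(x+1)}$, with $C$ depending on $\varepsilon$. Together with (10), this shows that (3) is equivalent to the divergence of $\sum_sN_se^{-c/\beta_s}$ for all $c$.

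If $\beta_s\log(sN_s)\le C$, this series converges for $c=2C$. Conversely, if it converges, then $N_se^{-c/\beta_s}\to0$ and, by monotonicity, $se^{-c/\beta_s}\to0$. Thus (14) fails.

If the two limit conditions hold, then (2) and (14) hold and $N_s\beta_s\to\infty$, so Theorem 1 applies to all errors. Conversely, convergence implies (2) and (14), so that $\beta_s\ge1/\log(sN_s)$ for large $s$. The terms in (2) are nonincreasing, and hence $se^{-cN_s}/\log^2(sN_s)\to0$ for all $c>0$. This forces $N_s/\log s\to\infty$. □

For example, under d1) the choice $N_s\sim\log^2s$, $\beta_s\sim(\log s)^{-1/2}$ gives convergence for every regular $f$. If instead $N_s$ grows and $\beta_s$ decreases as powers of $s$, the search fails with positive probability for some smooth function with two peaks.

Corollary 4 of [1] asserts that, for bounded displacements with $\sum\beta_s<\infty$, some choice of $N_s$ gives $\mathbf E\pi_s\to\varepsilon_{x^*}$. Under b) and d) this is false for every sequence $N_s$. With positive probability a late generation lies in a fixed ball not containing $x^*$, and the remaining displacements are too short to bring any descendant near $x^*$.

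**Corollary 2.** *Let* a)–c) *hold, and let $Z$ have the isotropic Student law with $\alpha>0$ degrees of freedom. Then* (3) *is equivalent to $\sum_sN_s\beta_s^\alpha=\infty$. In* (2) *one may replace $v_s$ by $\beta_s^{\min(\alpha,2)}$ if $\alpha\ne2$, and by $\beta_s^2\log(1/\beta_s)$ if $\alpha=2$.*

PROOF. We have $\mathbf P\{|Z|\ge x\}\sim cx^{-\alpha}$, which gives d2) and the order of $v_s$. It remains to note that
$$\varepsilon\,\mathbf P\{|Z|\ge x\}\le U_\varepsilon(x)\le\sum_k\varepsilon^kk\,\mathbf P\{|Z|\ge x/k\}\le Cx^{-\alpha}.\qquad\square$$

For larger generations smoothness is not needed, and the maximizer may lie on the boundary.

**Theorem 2.** *Let* a)–d) *hold with* d1), *and let $N_s\ge s^\gamma$ for some $\gamma>0$ and all large $s$. For Algorithm* 1 *to converge for all $f$ that are continuous in a neighborhood of $x^*$ in $X$, and all errors satisfying* a), *it is sufficient that $\beta_s\log N_s\to\infty$ and necessary that $\limsup_s\beta_s\log N_s=\infty$.*

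PROOF. Necessity follows from Theorem 1 and (14). For sufficiency, let $(Y_j)$ be a Markov chain with transition probabilities $Q_j$, and put
$$G_{u,t}g(y)=\mathbf E\Big[g(Y_t)\prod_{j=u}^{t-1}f(Y_j)\Bigm|Y_u=y\Big].$$
Fix a small $r$ such that $f$ is continuous on $X\cap B(x^*,2r)$, and let $F=X\setminus B(x^*,2r)$. Choose
$$b_0=\sup_{X\setminus B(x^*,r)}f<b<b_1<f^*,$$
and put $A=\{f\ge b\}$. Let $T=\lceil K_1/\beta_t\rceil$ and $s=t-2T$, where $K_1$ will be chosen large. By hypothesis and c), $T=o(\log N_t)$ and $\log N_t=O(t)$, so $s\to\infty$. For a probability measure $\mu$ write $\mu_u=\mu G_{s,u}$. We shall show that
$$\sup_\mu\mu_t(F)/\mu_t(1)\to0\quad(t\to\infty).\tag{15}$$

First, for each $\delta>0$ there is a $\Lambda$ with the following property. If $B(z,l)\subset X$ and $l\ge\Lambda\beta_j$, then $h(x)=(1-|x-z|^2/l^2)_+$ satisfies $Q_jh\ge e^{-\delta}h$. To see this, put $\beta=\beta_j/l$. The bound $Q_jh\ge h-\beta^2\mathbf E|Z|^2$ suffices where $h\ge\beta^{3/2}$. Where $0<h<\beta^{3/2}$, inward displacements with $|Z|\le r_0$ give $Q_jh\ge c\beta\ge h$. Consequently the chain started from $y$ at step $j$ stays in this ball for $k$ steps with probability at least $e^{-\delta k}h(y)$.

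Choose $B(z,2l)\subset X$ on which $\inf f>b_1$, and apply Lemma 1 to $B(z,l)$. Let $K_1\ge D/R$, $t-T\le u\le t$ and $m=\lceil D/(R\beta_u)\rceil\le T$. Using (5) on the $m$ steps before $u$ gives $\mu_u(B(z,l))\ge(\varkappa q)^m\mu_u(1)$. Keeping the chain in $B(z,2l)$ afterwards, we get
$$\mu_t(1)\ge e^{-C_2/\beta_u}b_1^{t-u}\mu_u(1),\tag{16}$$
where $C_2$ does not depend on $K_1$.

Next start from $y\in A$ at step $u$ and make a fixed number $k$ of the moves (4). This has probability at least $q^k$. The resulting point is $(1-\tau)y+\tau z'$ with $z'\in B(z,l)$ and, for large $u$,
$$a_0k\beta_{u+k}/2\le\tau\le a_0k\beta_u .$$
The ball of radius $\tau l$ about it lies in $X$ by convexity. Take $k\ge2\Lambda/(a_0l)$ and keep the chain in this ball. The whole path stays within $O(\beta_u)$ of $y$, where $f\ge be^{-\delta}$ for large $u$. Hence
$$\mu_t(1)\ge q^k(be^{-2\delta})^{t-u}\mu_u(A).\tag{17}$$

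Let $\Gamma_u$ be the contribution to $\mu_t(F)$ of the paths whose last visit to $A$ is at step $u$. Let $u'\in[u,t)$ be their last visit to $B(x^*,r)$. Their weight from step $u$ on is at most $c_2b^{u'-u}b_0^{t-u'-1}$. By Lemma 1 and Markov's inequality, the conditional probability of moving a distance $r$ between steps $u'$ and $t$ is at most
$$e^{-ar/\beta_u}M_a^{t-u'},\qquad M_a=1+C\,\mathbf E(e^{a|Z|}-1).$$
Choose $a>0$ with $b_0M_a<b$. Summation over $u'$ gives $\Gamma_u\le C\mu_u(A)b^{t-u}e^{-ar/\beta_u}$. By (16) and (17),
$$\Gamma_u/\mu_t(1)\le C(\delta)\min\{e^{-ar/\beta_u+2\delta(t-u)},\ e^{C_2/\beta_u}(b/b_1)^{t-u}\}.$$

Choose $\vartheta\in(0,1)$ with $\vartheta C_2<(1-\vartheta)ar$, and then $\delta$ with $2\delta<\vartheta\log(b_1/b)$. The minimum is at most the geometric mean with weights $1-\vartheta$ and $\vartheta$, and hence at most $e^{-c/\beta_u-c(t-u)}$. Its sum over $t-T\le u<t$ tends to zero. By (16), the paths that avoid $A$ throughout $[t-T,t]$ contribute at most $e^{C_2/\beta_t}(b/b_1)^T$ to the ratio in (15). This also tends to zero if $K_1\log(b_1/b)>C_2$. Thus (15) holds.

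We pass to finite generations by the usual telescoping argument (see [15]). Put $\Phi_j=\pi_j(G_{j,t}1_F)/\pi_j(G_{j,t}1)$. Then $\Phi_t=\pi_t(F)$, and $\Phi_s\to0$ uniformly by (15). Let $0\le g\le1$ and $s\le j<t$. Hoeffding's inequality, applied to the errors and then to the new points, shows that
$$|\pi_{j+1}(g)-\pi_j(fQ_jg)/\pi_j(f)|\le N_s^{-1/3}$$
outside an event of probability $C\exp(-cN_s^{1/3})$. Apply this to $G_{j+1,t}1_F$ and $G_{j+1,t}1$, both divided by $c_2^{t-j-1}$. The second of these functions is then at least $\varkappa^{2T}$, so $|\Phi_{j+1}-\Phi_j|\le2\varkappa^{-2T}N_s^{-1/3}$. Therefore
$$\mathbf P\{\pi_t(F)>\Phi_s+4T\varkappa^{-2T}N_s^{-1/3}\}\le CT\exp(-cN_s^{1/3}).$$
Since $T=o(\log N_t)$ and $N_s\ge K^{-2T}N_t=N_t^{1-o(1)}$, the threshold on the left tends to zero. The right side is summable in $t$ because $N_t\ge t^\gamma$. By the Borel–Cantelli lemma $\pi_t(F)\to0$ with probability 1, and $r$ is arbitrarily small. □

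Three questions are not settled here. We do not know whether $N_s^2v_s\to\infty$ is needed when the law of the error depends on the point, or whether the upper limit suffices in Theorem 2. When (2) fails, convergence with probability 1 is excluded for some smooth function, but we have not determined when the unconditional distributions still converge.
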